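# Stable Fixed Points of Social Choice: A Threshold at One Half for Network Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Borgs, Chayes, Marple and Teng define a community in a preference network as a group whose aggregated preference puts the group itself on top. The community is *$\delta$-strong* if this remains true when at most a $\delta$-fraction of its members abstain. For the two voting rules whose strong communities they count, there are at most quasi-polynomially many for every fixed $\delta>0$. We ask whether this scarcity comes from stability or from the choice of rule.

The answer changes at $\delta=1/2$. For fixed $\delta>1/2$, every unanimous aggregation function has at most $n^{O(\log n)}$ $\delta$-strong communities in a network of $n$ members. For $\delta\le 1/2$, an anonymous, neutral and unanimous function can have $2^{\Omega(n)}$. Our main theorem shows that Kemeny's rule has the same threshold. Its maximum number of $\delta$-strong communities is $n^{\Theta(\log n)}$ for fixed $\delta\in(1/2,1)$, and is at least $2^{n^c}$ for fixed $\delta<1/2$ and large $n$, where $c>0$ is an absolute constant. In contrast, for every fixed $\delta>0$, only $n^{O(\log n)}$ Kemeny communities can withstand a $\delta$-fraction of their members *changing* their votes.

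## 1 Introduction: Stability and the Number of Communities

A network has exponentially many subsets, and a definition of community is most useful when few of them qualify. A common way to achieve this is to require stability. Balcan, Borgs, Braverman, Chayes and Teng [3] showed that only polynomially many groups can elect themselves by a constant margin when each member of a group of size $k$ votes for her top $k$ choices. Borgs, Chayes, Marple and Teng [5] extended self-election to arbitrary aggregation functions, and proved a quasi-polynomial bound for pairwise majority.

Both bounds rest on sampling: a stable community can be recognized from a few of its members. It is natural to expect this for any sensible voting rule, since a decision that survives every abstention of a third of the voters would seem to be visible in a small poll. This leads to our question.

> *Does stability by itself make communities scarce, whichever voting rule the members use? If not, how much stability is needed?*

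### 1.1 Strong Fixed Points

We use the framework of [5]. A *preference network* $(V,\Pi)$ is a set $V$ of $n\ge2$ members together with a linear order $\pi_s$ of $V$ for each $s\in V$. A *preference aggregation function* $F$ maps the rankings $\Pi_T$ of a non-empty set $T$ of voters to an ordered partition of $V$. A set $S$ is a *top set* of an ordered partition if every element of $S$ is strictly ahead of every element of $V-S$. The top sets of a linear order are its prefixes.

**Definition 1 (Strong Communities [5]).** A non-empty $S\subseteq V$ is a *community* for $F$ if it is a top set of $F(\Pi_S)$. For $0<\delta<1$, it is *$\delta$-strong* if it is a top set of $F(\Pi_T)$ for every $T\subseteq S$ with $|T|\ge(1-\delta)|S|$.

Let $N_F(n,\delta)$ be the largest number of $\delta$-strong communities for $F$ in a network of $n$ members. The authors of [5] propose studying how these communities depend on $F$ and $\delta$, and they treat two cases. For top-$k$ voting, with $k$ held at $|S|$ during abstentions, the number is polynomial for fixed $\delta$. For the *harmonious* function, whose top sets are the sets in which every member beats every outsider by a strict majority, it is $n^{O(\log n/\delta^2)}$.

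Later work studied the axioms of [5] and efficiently enumerable rules that satisfy them [14], as well as the hardness of finding stable communities in graphs [11]. We know of no earlier bound on $N_F$ for general $F$ or for Kemeny's rule.

### 1.2 Highlights of the Paper

#### A threshold for unanimous aggregation

A function is *unanimous* if it puts $v$ strictly ahead of $u$ whenever all voters do. It is *anonymous* if it depends only on the multiset of rankings, and *neutral* if it commutes with renaming the candidates. Our upper bound needs only a consequence of unanimity.

**Property 1 (Weak Unanimity).** If all voters in $T$ prefer $v$ to $u$, then every top set of $F(\Pi_T)$ that contains $u$ contains $v$.

**Theorem 1 (General Threshold).**

1. If $F$ is weakly unanimous and $1/2<\delta<1$, then $N_F(n,\delta)\le n^{O(\log n/(\delta-1/2)^2)}$.
2. There is an anonymous, neutral and unanimous $F$ with $N_F(n,\delta)\ge2^{\Omega(n)}$ for all $\delta\le1/2$.

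The function in the second part is built for the purpose. The real issue is whether an established voting rule can behave in a similar way.

#### Kemeny communities

Let $X_s(x,w)$ be $1$ if $s$ prefers $x$ to $w$, $-1$ if $s$ prefers $w$ to $x$, and $0$ if $x=w$. Let $m_T(x,w)$ be its average over $s\in T$. A *Kemeny ranking* [7] for $T$ is a linear order $\sigma$ that maximizes
$$K_T(\sigma)=\sum_{x\succ_\sigma w}m_T(x,w).$$

**Definition 2 (Kemeny Functions).** $F$ is a *Kemeny function* if every top set of $F(\Pi_T)$ is a prefix of some Kemeny ranking for $T$, and every common prefix of all these rankings is a top set of $F(\Pi_T)$.

This covers every way of breaking ties among Kemeny rankings. The following is our main result.

**Theorem 2 (Kemeny Threshold).** There is an absolute constant $c>0$ such that, for every Kemeny function $F$:

1. if $0<\delta<1/2$, then $N_F(n,\delta)\ge2^{n^c}$ for all $n\ge n_0(\delta)$;
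2. if $1/2<\delta<1$, then $N_F(n,\delta)=n^{\Theta(\log n)}$, with constants depending on $\delta$.

Thus a network can have $2^{n^c}$ Kemeny communities, each of which survives the abstention of any $49\%$ of its members. At $51\%$ there are only quasi-polynomially many.

The proof makes Kemeny's rule decode an error-correcting code, with abstentions as erasures. Every ballot carries all the constraints of the code, so abstentions cannot remove them. Each ballot also reports one symbol of the codeword.

We borrow three ideas.

- A single ranking of large blocks of candidates acts as a set of nontransitive dice, and dice can realize arbitrary tournaments, as in Moon and Moser [10]. We build them with McGarvey's cancellation trick [9].
- Pseudorandom blow-ups let one reason about blocks in place of individuals, as in the hardness proofs for ranking tournaments [1, 2].
- In a long cycle of dice, each can beat the next with probability close to $3/4$ (Usiskin [13], Trybuła [12]). We use a chain of this kind to keep every outsider below the community for all $\delta<1/2$.

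#### Abstention versus perturbation

A second notion of stability in [5] lets members alter their preferences. For the two rules treated there, either notion forces a constant voting gap, and so the two give the same bounds. For Kemeny's rule they are far apart: only $n^{O(\log n/\delta^2)}$ Kemeny communities are stable under $\delta$-perturbations (Theorem 5). We also show that the Borda count has no threshold of the above kind, and neither does any scoring rule whose weights are independent of the number of voters (Theorem 4).

The table gives $N_F(n,\delta)$ for fixed $\delta$ and large $n$. The upper bound in its first row is from [5].

| $F$ | $0<\delta<1/2$ | $1/2<\delta<1$ |
|---|---|---|
| Harmonious | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |
| Borda | $n^{O(\log n)}$ | $n^{O(\log n)}$ |
| Kemeny | at least $2^{n^c}$ | $n^{\Theta(\log n)}$ |
| Worst weakly unanimous function | $2^{\Theta(n)}$ | $n^{\Theta(\log n)}$ |

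## 2 Aggregation Functions: The General Threshold

In this section we record three facts about Kemeny rankings. We then prove Theorem 1 and the second part of Theorem 2.

### 2.1 Properties of Kemeny Rankings

For $x\in V$ and $P\subseteq V$, define the *potential* $\Phi_x(P)=\sum_{w\in P}m_T(x,w)$.

**Lemma 1.** Let $\sigma$ be a Kemeny ranking for $T$, and let $P_x$ be the set of elements that precede $x$ in $\sigma$.

- (K1) If all of $T$ prefers $v$ to $u$, then $v$ precedes $u$.
- (K2) If $v$ immediately precedes $u$, then $m_T(u,v)\le0$.
- (K3) $\Phi_x(P_x)\le\Phi_x(P)$ for every prefix $P$ of $\sigma$, including the empty one.

*Proof.* If (K1) failed, exchanging $u$ and $v$ would increase the score by
$$2m_T(v,u)+2\sum_w\big(m_T(v,w)-m_T(u,w)\big)>0,$$
where $w$ runs over the elements between them. For (K2), exchange the two neighbors. For (K3), moving $x$ so that its predecessors become $P-\{x\}$ changes the score by $2\Phi_x(P_x)-2\Phi_x(P)$. ∎

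**Property 2 (Majority Consistency).** If $m_T(u,v)>0$ for all $u\in S$ and $v\notin S$, then $S$ is a top set of $F(\Pi_T)$.

Kemeny functions are weakly unanimous by (K1) and majority consistent by (K2). The harmonious function also has both properties.

### 2.2 Stability Above One Half

We use the sampling argument of [3, 5] in the following form.

**Lemma 2.** Suppose that each sequence $A\in V^L$ is assigned an antisymmetric function $g_A:V\times V\to\mathbb R$. Say that $A$ *identifies* $S$ if $g_A>0$ on $S\times(V-S)$. Then at most $n^{L+1}$ non-empty sets are identified.

*Proof.* One sequence cannot identify two different sets $S,S'$ of the same size. Otherwise, for $u\in S-S'$ and $v\in S'-S$, both $g_A(u,v)$ and $g_A(v,u)$ would be positive. ∎

We also use Hoeffding's inequality [6]. The mean of $L$ samples from a population of numbers in $[-1,1]$, drawn with or without replacement, exceeds the population mean by $a$ or more with probability at most $e^{-La^2/2}$. The same bound holds for the lower tail.

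*Proof of Theorem 1(1).* Let $S$ be $\delta$-strong, $u\in S$ and $v\notin S$. Fewer than $(1-\delta)|S|$ members of $S$ prefer $v$ to $u$. Otherwise we could take them as $T$ and contradict Weak Unanimity. Hence $m_S(u,v)>2\delta-1$.

Let $A$ consist of $L=\lceil\ln n/(\delta-1/2)^2\rceil$ independent uniform members of $S$. Then $m_A(u,v)\le0$ with probability at most $n^{-2}$. By a union bound over the pairs $(u,v)$, some $A$ identifies $S$ through $g_A=m_A$. Now apply Lemma 2. ∎

The next proposition gives a matching lower bound for fixed $\delta$, and so completes the proof of Theorem 2(2). Superpolynomial families of stable clusters in graphs appear in [3]. Our example is a bilinear variant of Rubinstein's construction from bivariate polynomials [11].

**Proposition 1.** If $F$ is majority consistent and $\delta<1$ is fixed, then $N_F(n,\delta)\ge n^{\Omega(\log n)}$.

*Proof.* Fix a prime $q>2/(1-\delta)$ and let $d=\lfloor\frac12\log_q n\rfloor$. Take as members all pairs $(a,y)\in\mathbb F_q^d\times\mathbb F_q^d$. Say that $(a,y)$ *approves* $(b,z)$ if $y\cdot b=z\cdot a$. Add $n-q^{2d}$ members whom nobody approves. Each member ranks those she approves above all others.

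For a symmetric $d\times d$ matrix $W$, let $S_W=\{(a,Wa):a\in\mathbb F_q^d\}$. Each member of $S_W$ approves all of $S_W$. An outsider $(b,z)$ is approved by $(a,Wa)$ only if $(Wb-z)\cdot a=0$. Since $z\ne Wb$, this holds for a $1/q$ fraction of the vectors $a$.

So fewer than $(1-\delta)|S_W|/2$ members prefer a given outsider to a given member, and $S_W$ is $\delta$-strong. There are $q^{d(d+1)/2}=n^{\Omega(\log n)}$ such sets. ∎

### 2.3 Stability at Most One Half

*Proof of Theorem 1(2).* It suffices to treat $\delta=1/2$ and large $n$. Form $h=\lfloor n/2\rfloor$ disjoint couples in $V$. Each couple draws an independent uniformly random order of the other $n-2$ members. Both partners rank their own couple first, in a fixed order. One partner continues with the random order, and the other with its reverse. These $2h$ rankings are distinct. A leftover member, if there is one, has an arbitrary ranking.

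Let $j=\lfloor h/4\rfloor$. A random set of $j$ couples shares at least $j/2$ couples with a given such set with probability at most $e^{-j/8}$. Greedy selection therefore gives at least $e^{j/8}$ sets $S$, each a union of $j$ couples, any two of which share fewer than $j$ members.

Call $T$ *special* if $|T|\ge j$ and $T$ lies in one of these sets. That set $S(T)$ is then unique. For $u\in S(T)$ and $v\notin S(T)$, exactly $j-1$ members of $S(T)$ prefer $v$ to $u$, one from each couple that does not contain $u$. So some member of $T$ prefers $u$ to $v$.

We claim that, with probability $1-o(1)$, no permutation $\tau\ne\mathrm{id}$ of $V$ maps all the rankings of a special set $T$ into our collection of $2h$ rankings. Such a $\tau$ would satisfy $\tau\pi_s=\pi_{s'}$ and $\tau\pi_z=\pi_{z'}$ for some $s,s',z,z'$, where we may choose $z\in T$ outside the couples of $s$ and $s'$.

Fix these four members and condition on the orders of all couples except that of $z$. This determines $\tau$, and $\tau\ne\mathrm{id}$ forces $z'\ne z$. If $z'$ is in another couple, at most one order for the couple of $z$ works. If $z'$ is the partner of $z$, the first half of that order determines the second half. In both cases the probability is at most $1/\lfloor n/2-1\rfloor!$. A union bound over at most $n^4$ choices proves the claim.

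Fix such a network for each large $n$. Any multiset of rankings then has at most one representation as a renaming $\tau\Pi_T$ with $T$ special. If it has one, let $F$ put $\tau S(T)$ ahead of its complement and order each of the two parts by Borda score. Otherwise let $F$ be the Borda count.

This function is anonymous and neutral. It is unanimous, because Borda scores respect unanimity and no outsider is unanimously preferred by a special $T$ to a member of $S(T)$. Each of our $e^{j/8}$ sets is $1/2$-strong. ∎

## 3 Kemeny Communities Below the Threshold

We now prove Theorem 2(1). Section 3.1 reduces it to an embedding theorem for codes, and Section 3.2 constructs the network. Section 3.3 analyzes the election as if large blocks of candidates moved together. Section 3.4 passes from blocks to individuals.

### 3.1 Embedding a Code

Fix $\delta<1/2$. We write $\mathrm{poly}(r)$ for a bound $C_\delta r^C$ in which the exponent $C$ does not depend on $\delta$.

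**Theorem 3 (Code Embedding).** Let $\Psi$ be a CNF formula with variables $x_1,\dots,x_r$ and at most $r$ clauses, none of which mentions a variable twice. Let $M\le r$, and let $\mathcal I$ be the family of sets $\{\ell\le M:x_\ell=1\}$ given by the satisfying assignments. Suppose that all sets in $\mathcal I$ have the same size $k\ge1$, and that any two share at most $k/2$ elements.

Then there is a network of at most $\mathrm{poly}(r)$ members, with disjoint non-empty subsets $Y_1,\dots,Y_M$, in which
$$S_I=\bigcup_{\ell\in I}Y_\ell$$
has the following property for every $I\in\mathcal I$. For each $T\subseteq S_I$ with $|T|\ge(1-\delta)|S_I|$, the set $S_I$ is a prefix of every Kemeny ranking for $T$.

*Proof of Theorem 2(1) from Theorem 3.* For a prime $q$, let $\mathcal I$ consist of the graphs in $\mathbb F_q^2$ of the polynomials of degree at most $q/2$. There are at least $q^{q/2}$ of them. Each has $q$ points, and any two share at most $q/2$.

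A Boolean circuit of size $q^{O(1)}$ recognizes their indicator vectors. Introducing a variable for each gate gives a formula as in Theorem 3, with $M=q^2$ and $r=q^{O(1)}$. The resulting network has at most $C_\delta q^{C}$ members, with $C$ absolute.

Given a large $n$, choose a prime $q$ between $\frac12n^{1/(2C)}$ and $n^{1/(2C)}$. Pad the network to size $n$ with members whom everyone ranks last. By (K2) they come last in every Kemeny ranking, so the original members appear in a Kemeny order for the original network. Thus at least $q^{q/2}\ge2^{n^{1/(2C)}}$ sets are $\delta$-strong. ∎

### 3.2 The Network

Put $\varepsilon=1/2-\delta$. Let $\eta$ be the largest power of $1/2$ that is at most $\varepsilon/8$, so that $\eta\le1/16$. Let $\nu$ be the largest power of $1/2$ that is at most $\eta^2/r$. Define
$$J=\frac1{4\eta}-1,\qquad h_j=(2j+1)\eta\quad(1\le j\le J+1).$$
Then $h_1=3\eta$, $h_J=\frac12-\eta$ and $h_{J+1}=\frac12+\eta$.

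**Blocks.** The members outside $\bigcup_\ell Y_\ell$ are divided into blocks. Each block $b$ has a *level* and a *mass* $\mu_b$.

- There are *guard blocks* $G_1,\dots,G_J$. The block $G_j$ has level $j$ and mass $\mu_j=\frac{\eta\nu}2(\eta/4)^{J-j}$.
- There are *inner blocks* $R_i,D_i,U_i$ for each $i\le r$, and an inner block $Z$ for each clause $Z$. They have level $J+1$ and mass $1$.

Let $t$ be the number of blocks, so that $3r\le t\le4r+J$. The guard masses satisfy
$$\sum_{j\le J}\mu_j\le\eta\nu,\qquad\sum_{i<j}\mu_i\le\eta\mu_j/2.\tag{1}$$

**Arcs.** We will read $x_i$ as true when $U_i$ precedes $D_i$. A voter in $Y_\ell$ is assigned the following arcs between inner blocks.

- *Skeleton arcs:* $R_i\to D_i$ and $R_i\to U_i$ for $i\le r$, and $D_i\to R_{i+1}$ and $U_i\to R_{i+1}$ for $i<r$. Each has multiplicity $2r^2+2$.
- *Clause arcs:* $U_i\to Z$ and $Z\to D_i$ if $Z$ contains $x_i$, and $D_i\to Z$ and $Z\to U_i$ if $Z$ contains $\neg x_i$. There are at most $2r^2$ of these.
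- One *signal arc:* $U_\ell\to D_\ell$.

Every voter has the same number $E=O(r^3)$ of arcs. Let $\theta$ be the largest power of $1/2$ that is at most $1/(8E)$, and put $\kappa=2\theta^2$.

**Offsets.** Each voter is of type $\uparrow$ or $\downarrow$. A voter of type $\tau$ will give the members of $Y_\ell$ an average margin $f^\tau_b(\ell)$ over the inner block $b$, as follows.

| $b$ | $f_b^\uparrow(\ell)$ | $f_b^\downarrow(\ell)$ |
|---|---|---|
| $R_1$ | $0$ | $\nu(\ell-1)$ |
| $R_i$, $i\ge2$ | $(\nu/\eta)\,\mathbf 1[\ell<i]$ | $-\nu$ |
| $D_i$ | $-2\eta\nu$ | $-2\eta\nu$ |
| $U_i$ | $2\eta\nu$ | $2\eta\nu$ |
| $Z$ | $0$ | $0$ |

All entries have absolute value at most $\eta$. Each $f_b^\uparrow$ is non-increasing in $\ell$, and each $f_b^\downarrow$ is non-decreasing.

**Scale.** Put
$$\gamma=\min\{2\eta\mu_1^2,\ 2\kappa\varepsilon\},\qquad\zeta=\frac{\gamma^2}{8t^2}.$$
Note that $1/\mathrm{poly}(r)\le\gamma\le\eta\mu_1/2$. Let $Q\ge16$ be a power of two such that
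$$6t^2/\sqrt Q\le\gamma\zeta^2,\tag{2}$$
and such that all multiples of $Q$ used as counts below are even integers. The multipliers are dyadic numbers with denominators at most $\mathrm{poly}(r)$, so we may take $Q\le\mathrm{poly}(r)$.

**Members.** A block $b$ is a copy of $\mathbb F_Q^2\times\{1,\dots,\mu_bQ\}$, and so has $\mu_bQ^3$ elements. Let
$$Y_\ell=\{\ell\}\times\{\uparrow,\downarrow\}\times\mathbb F_Q^2.$$
Only the preferences of the members of the sets $Y_\ell$ matter, and we call these members *voters*. The other preferences are arbitrary. There are $2MQ^2\le tQ^2$ voters, and $n\le2tQ^3\le\mathrm{poly}(r)$.

The voter $s=(\ell,\tau,a,a')$ has type $\tau$ and *slope* $a$. She gives a block element $w=(w_1,w_2,w_3)$ the *label* $w_1+aw_2+a'\in\mathbb F_Q$. Her labels split each block into $Q$ equal *pieces*. We need two facts.

- (L1) Two voters with different slopes give independent labels to a uniformly random element of a block.
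- (L2) A uniformly random voter in $Y_\ell$ gives a uniformly random label to any fixed block element.

**Ballots.** Fix an enumeration of $\mathbb F_Q$. We describe the ranking of a voter by a word in which each block occurs $Q$ times and each $Y_\ell$ occurs once. The $i$th occurrence of a block stands for its piece with the $i$th label. Inside a piece or a set $Y_\ell$, the order is arbitrary. Every word has the form
$$\underbrace{G_1^+\cdots G_J^+\;W^+\;W^0}_{\text{upper part}}\quad\underbrace{G_1^-\cdots G_J^-\;W^-}_{\text{lower part}}.\tag{3}$$

Here $G_j^+$ consists of $h_jQ$ occurrences of $G_j$, and $G_j^-$ consists of the remaining ones. Each inner block occurs $(\frac12-\eta)Q$ times in each of $W^+$ and $W^-$, and $2\eta Q$ times in $W^0$. All the sets $Y_\ell$ lie in $W^0$. Thus an element of a block of level $j$ is in the upper part exactly when it receives one of the first $h_jQ$ labels.

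When an argument of $X_s$ or $m_T$ is a block, we mean the average over its elements.

**Lemma 3 (One Ballot as Dice).** For each voter $s$, of type $\tau$, the words $W^+,W^0,W^-$ can be chosen so that:

1. $X_s(y,b)=f^\tau_b(\ell)$ for all $\ell\le M$, all $y\in Y_\ell$ and all inner blocks $b$;
2. for distinct inner blocks $b,b'$, the value $X_s(b,b')/\kappa$ equals the number of her arcs $b\to b'$ minus the number of her arcs $b'\to b$.

*Proof.* In $W^0$, list the sets $Y_\ell$ in increasing order if $\tau={\uparrow}$, and in decreasing order if $\tau={\downarrow}$. Insert the occurrences of each inner block $b$ so that $(\eta-f_b^\tau(\ell)/2)Q$ of them precede $Y_\ell$. This is possible because these numbers lie in $[0,2\eta Q]$ and do not decrease along the list. In the whole ballot, the fraction of $b$ above $Y_\ell$ is then $(1-f^\tau_b(\ell))/2$. This gives part 1.

For part 2, ignore the guard blocks and the sets $Y_\ell$. Call a word *balanced* if all inner blocks occur in it equally often. Let $d_W(b,b')$ be the number of pairs of occurrences in $W$ with $b$ before $b'$, minus the number with $b'$ before $b$. This quantity is additive under concatenation of balanced words. It changes sign under reversal, and so vanishes on palindromes.

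Let $W^+$ be the reversal of $W^0$, followed by a balanced palindrome that brings it to the required length. Then $d_{W^+}+d_{W^0}=0$.

For each arc $b\to b'$, list the other inner blocks in some order $O$ and form the word
$$b\,b'\,O\,O^{\mathrm{rev}}\,b\,b',$$
with each letter repeated $\theta Q$ times. This word is balanced. It has $d(b,b')=2\theta^2Q^2=\kappa Q^2$, and $d=0$ on every other pair of blocks. Together, the $E$ words use each block $2\theta EQ\le Q/4$ times. Let $W^-$ be their concatenation, again completed by a balanced palindrome. Part 2 follows, since $X_s(b,b')=d_{W^+W^0W^-}(b,b')/Q^2$. ∎

### 3.3 Ranking the Blocks

For the rest of Section 3, fix $I\in\mathcal I$, put $S=S_I$, and fix $T\subseteq S$ with $|T|\ge(\frac12+\varepsilon)|S|$. For a linear order $\omega$ of the blocks, let
$$H(\omega)=\sum_{b\succ_\omega b'}\mu_b\mu_{b'}\,m_T(b,b'),\qquad H^*=\max_\omega H(\omega).$$

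Call $\omega$ *good* if it meets three conditions:

- it begins with $G_1,\dots,G_J$, in this order;
- all skeleton arcs point forward;
- for each $\ell\le M$, the block $U_\ell$ precedes $D_\ell$ exactly when $\ell\in I$.

**Lemma 4 (Decoding).** If $\omega$ is not good, then $H(\omega)\le H^*-\gamma$.

*Proof.* Let $b,b'$ have levels $j<j'$. By (3), an element of $b'$ is above an element of $b$ exactly when the former is in the upper part and the latter is in the lower part. Hence
$$m_T(b,b')=1-2(1-h_j)h_{j'}\ge1-(1-3\eta)(1+2\eta)\ge\eta.$$
So the terms of $H$ that involve a guard block are all maximized when $\omega$ begins with $G_1,\dots,G_J$. Any other order loses at least $2\eta\mu_1^2$ on these terms.

The remaining terms depend only on the relative order of the inner blocks. By Lemma 3 they sum to $\kappa(2e-E)$, where $e$ is the number of forward arcs, averaged over the voters in $T$. It therefore suffices to show that an order violating the second or third condition falls short of the maximum of $e$ by at least $\varepsilon$.

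An order with a backward skeleton arc falls short by at least $1$, because the multiplicity of that arc exceeds the total number of clause and signal arcs.

Now suppose all skeleton arcs point forward, and read off the assignment. Consider the two arcs that belong to a literal on $x_i$ in a clause $Z$. If $Z$ is not between $U_i$ and $D_i$, exactly one of them points forward. If $Z$ is between them, both point forward when the literal is true, and neither does when it is false.

The block $Z$ lies inside at most one such pair. So at most $|Z|+1$ of its arcs point forward, where $|Z|$ is the number of literals in the clause. At most $|Z|$ do if the clause is not satisfied.

The signal arcs contribute at most $1$ to $e$. All these upper bounds are attained at once by taking a satisfying assignment that gives $I$ and placing each $Z$ inside the pair of a true literal. An assignment that does not satisfy $\Psi$ therefore falls short by at least $1$. For a satisfying assignment that gives $I'\ne I$, the signal arcs contribute
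$$\frac{|T\cap S_{I'}|}{|T|}\le\frac{|S|/2}{(\frac12+\varepsilon)|S|}\le1-\varepsilon.$$
So it falls short by at least $\varepsilon$. ∎

The next lemma shows that, in a good order, the members of $S$ do best at the very top, while everyone outside $S\cup G_1$ does better further down. For a set $\mathcal P$ of blocks, put
$$\phi_x(\mathcal P)=\sum_{b\in\mathcal P}\mu_b\,m_T(x,b).$$
Note that $|\phi_x(\mathcal P)|\le t$.

**Lemma 5 (Separation).**

1. If $x\in S$, then $\phi_x(\mathcal P)\ge\gamma$ for every non-empty prefix $\mathcal P$ of a good order.
2. If $x\notin S\cup G_1$, there is a block $b_x$ such that, in every good order, the prefix ending with $b_x$ has $\phi_x\le-\gamma$. Moreover, each block $b\ne b_x$ with $m_T(x,b)\ne0$ lies on the same side of $b_x$ in all good orders.
3. If $x\in S$ and $w\in G_1$, then $m_T(x,w)>0$.

*Proof.* First let $x\in Y_\ell$. We have $m_T(x,G_j)=1-2h_j>0$ for all $j\le J$, and $1-2h_1\ge1/2$. So each non-empty prefix of $G_1,\dots,G_J$ has $\phi_x\ge\mu_1/2\ge\gamma$. By (1), the value $g$ of $\phi_x$ on the whole guard satisfies $\gamma\le g\le\eta\nu$.

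Each type makes up half of $S$. The fractions $\alpha_\uparrow,\alpha_\downarrow$ of the two types in $T$ are therefore at least $\varepsilon\ge8\eta$. Summing the offsets gives
$$\rho_i:=\phi_x(\{R_1,\dots,R_i\})=\alpha_\uparrow\frac\nu\eta\max\{i-\ell,0\}+\alpha_\downarrow\nu(\ell-i).$$
Thus $\rho_\ell=0$. For $i<\ell$ we have $\rho_i\ge8\eta\nu$, and for $i>\ell$ we have $\rho_i\ge7\nu\ge8\eta\nu$.

Clause blocks contribute nothing to $\phi_x$, and a complete pair $\{D_i,U_i\}$ also contributes nothing. So a prefix of a good order that contains the guard has value $g$ if it omits $R_1$. If its last $R$-block is $R_i$, its value is one of
$$g+\rho_i,\qquad g+\rho_i+2\eta\nu,\qquad g+\rho_i-2\eta\nu.$$
The third value arises only if the prefix contains $D_i$ but not $U_i$. All these values are at least $g$, except for the third when $i=\ell$.

If $\ell\in I$, that exception cannot occur, which proves part 1. If $\ell\notin I$, take $b_x=D_\ell$. The prefix ending there has value $g-2\eta\nu\le-\eta\nu\le-\gamma$. Only clause blocks can change sides of $D_\ell$ among good orders. This proves part 2 for voters.

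Next let $x$ lie in a block of level $j+1\ge2$, and take $b_x=G_j$. Every other block lies on a fixed side of $G_j$ in good orders. By (L2), a fraction $h_{j+1}$ of $S$ puts $x$ in the upper part. So at most a fraction $h_{j+1}/(\frac12+8\eta)$ of $T$ does.

Such a voter ranks $x$ above a fraction $1-h_j$ of $G_j$. Every other voter ranks $x$ below all of $G_j$. Since $h_{j+1}+(1-h_j)=1+2\eta$, the inequality of arithmetic and geometric means gives
$$m_T(x,G_j)\le\frac{2h_{j+1}(1-h_j)}{\frac12+8\eta}-1\le\frac{(1+2\eta)^2}{1+16\eta}-1\le-\eta.\tag{4}$$
By (1),
$$\phi_x(\{G_1,\dots,G_j\})\le-\eta\mu_j+\eta\mu_j/2\le-\gamma.$$
This completes part 2.

Finally, by (L2), an element $w\in G_1$ is in the upper part for at most a fraction $2h_1=6\eta<1/2$ of $T$. All other voters rank $w$ below $S$. This proves part 3. ∎

### 3.4 From Blocks to Members

A Kemeny ranking need not keep the blocks together, and the choice of $T$ can strongly favor particular elements. However, the labels ensure that it cannot strongly favor many elements at once.

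**Lemma 6.** Let $x\in V$, and let $w\in b$ and $w'\in b'$ be independent uniform elements of two blocks, possibly the same. Then
$$\mathbf E\,|m_T(x,w)-m_T(x,b)|\le\frac2{\sqrt Q},\qquad\mathbf E\,|m_T(w,w')-m_T(b,b')|\le\frac2{\sqrt Q}.$$

*Proof.* Let $\xi_s$ denote $X_s(x,w)$ in the first case and $X_s(w,w')$ in the second. Let $\tilde\xi_s$ equal $\xi_s$, except that it is $0$ when the two elements lie in the same piece of $s$. Then $\mathbf E|\xi_s-\tilde\xi_s|\le1/Q$.

The variable $\tilde\xi_s$ is a function of the labels that $s$ gives to the random elements. By (L1), $\tilde\xi_s$ and $\tilde\xi_{s'}$ are independent if $s$ and $s'$ have different slopes. Otherwise their covariance is at most $1$.

Each slope belongs to at most $|S|/Q\le2|T|/Q$ voters of $T$. So the average of $\tilde\xi_s$ over $T$ has variance at most $2/Q$. The average of $\xi_s$ therefore has mean absolute deviation at most $\sqrt{2/Q}+2/Q\le2/\sqrt Q$. ∎

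*Proof of Theorem 3.* Given a linear order $\sigma$ of $V$, choose a uniform *representative* from each block, independently. Let $\omega$ be the order that $\sigma$ induces on the representatives, regarded as an order of the blocks.

*Step 1: the induced order is usually good.* In $K_T(\sigma)$, delete the at most $2t^2Q^5$ terms that involve a voter. In each remaining term, replace the margin by the margin between the two blocks, which is $0$ within a single block. The result is exactly $Q^6\,\mathbf EH(\omega)$. By Lemma 6,
$$\big|Q^{-6}K_T(\sigma)-\mathbf EH(\omega)\big|\le\frac{2t^2}Q+\frac{2t^2}{\sqrt Q}\le\frac{3t^2}{\sqrt Q}.$$

From now on let $\sigma$ be a Kemeny ranking for $T$. Comparing it with a ranking that lists the blocks contiguously in an optimal order gives $\mathbf EH(\omega)\ge H^*-6t^2/\sqrt Q$. By Lemma 4 and (2),
$$\Pr[\omega\text{ is not good}]\le\zeta^2.\tag{5}$$

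For a prefix $P$ of $\sigma$, let $\mathcal P$ be the set of blocks whose representatives lie in $P$. It is a prefix of $\omega$. Put $p_b=|P\cap b|/|b|$, so that
$$\mathbf E\phi_x(\mathcal P)=\sum_bp_b\,\mu_b\,m_T(x,b).$$
Discarding the voters in $P$ and applying Lemma 6 gives, for every $x\in V$,
$$\big|Q^{-3}\Phi_x(P)-\mathbf E\phi_x(\mathcal P)\big|\le\frac tQ+\frac{2t}{\sqrt Q}\le t\zeta.\tag{6}$$

Let $a(x)$ be the fraction of $G_1$ that precedes $x$ in $\sigma$. For $P=P_x$, this is the probability that $G_1\in\mathcal P$.

*Step 2: members come early.* Let $x\in S$. Apply (K3) with the empty prefix, and then use (5), (6) and Lemma 5(1):
$$0\ge Q^{-3}\Phi_x(P_x)\ge\gamma\big(a(x)-\zeta^2\big)-t\zeta^2-t\zeta\ge\gamma a(x)-3t\zeta.$$
Hence $a(x)\le3\gamma/(8t)$.

*Step 3: elements outside $S\cup G_1$ come later.* Let $x\notin S\cup G_1$, and let $P$ be the shortest prefix of $\sigma$ with $p_{b_x}\ge1-\zeta$.

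Suppose $b$ precedes $b_x$ in all good orders. If the representative of $b_x$ lies in $P$ and that of $b$ does not, then $\omega$ is not good. So $(1-\zeta)(1-p_b)\le\zeta^2$ by (5), which gives $p_b\ge1-\zeta$.

Suppose instead that $b$ follows $b_x$ in all good orders. By the minimality of $P$, with probability more than $\zeta$ the representative of $b_x$ is the last element of $P$ or comes after it. If in addition the representative of $b$ lies in $P$, then $\omega$ is not good. So $\zeta p_b\le\zeta^2$, which gives $p_b\le\zeta$.

Lemma 5(2) now gives $\mathbf E\phi_x(\mathcal P)\le-\gamma+t\zeta$. By (K3) and (6),
$$Q^{-3}\Phi_x(P_x)\le Q^{-3}\Phi_x(P)\le-\gamma+2t\zeta.$$

On the other hand, every non-empty prefix of a good order contains $G_1$. So the set of blocks represented in $P_x$ is non-empty with probability at most $a(x)+\zeta^2$. By (6),
$$Q^{-3}\Phi_x(P_x)\ge-t\,a(x)-2t\zeta.$$
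The two bounds give $t\,a(x)\ge\gamma-4t\zeta\ge\gamma/2$. Hence $a(x)\ge\gamma/(2t)$.

*Step 4: the top is exactly $S$.* The function $a$ does not decrease along $\sigma$. By Steps 2 and 3, all of $S$ precedes all of $V-(S\cup G_1)$.

So the prefix that ends with the last member of $S$ contains only elements of $S\cup G_1$. If it contained an element of $G_1$, then some element of $G_1$ would immediately precede a member of $S$. This contradicts (K2) and Lemma 5(3). Therefore $S$ is a prefix of $\sigma$. ∎

## 4 When Any Constant Stability Suffices

This section gives two settings in which the number of stable communities is at most quasi-polynomial for every fixed $\delta>0$. The first restricts the aggregation function. The second keeps Kemeny's rule and changes the notion of stability.

### 4.1 Pairwise Additive Functions

**Property 3 (Pairwise Additivity).** For each $V$ there is a real function $g(\pi;u,v)=-g(\pi;v,u)$ such that $\sum_{s\in T}g(\pi_s;u,v)>0$ whenever a top set of $F(\Pi_T)$ contains $u$ and omits $v$.

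The harmonious function has this property, with $g(\pi_s;u,v)=X_s(u,v)$. So does every scoring rule whose weights $w_1,\dots,w_n$ do not depend on the number of voters, with $g(\pi;u,v)=w_{\pi(u)}-w_{\pi(v)}$. The weights may be very uneven, so we use a trimmed mean in place of the sample mean.

**Theorem 4.** If $F$ is pairwise additive and $0<\delta<1$, then $N_F(n,\delta)\le n^{O(\log n/\delta^2)}$.

*Proof.* Let $L=\lceil16\ln n/\delta^2\rceil$ and $\alpha=\delta/4$. For $A\in V^L$ and $u,v\in V$, let $\hat q$ be the quantile function of the $L$ numbers $g(\pi_s;u,v)$, $s\in A$. Put
$$g_A(u,v)=\int_\alpha^{1-\alpha}\hat q(z)\,dz.$$
This function is antisymmetric.

There are at most $n^L$ sets of size less than $2/\delta$. Let $S$ be a $\delta$-strong community of size $k\ge2/\delta$, and let $u\in S$ and $v\notin S$. Let $q$ be the quantile function of the numbers $g(\pi_s;u,v)$, $s\in S$.

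For each integer $j$ with $(1-\delta)k\le j\le k$, the $j$ smallest of these numbers have a positive sum. Since $\lceil(1-\delta)k\rceil/k\le1-2\alpha$, linear interpolation gives $\int_0^{1-2\alpha}q>0$.

Let $A$ consist of $L$ independent uniform members of $S$. By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [8], the empirical and true distribution functions differ by at most $\alpha$ everywhere, except with probability at most $2e^{-2L\alpha^2}\le2/n^2$. When they are this close, $\hat q(z)\ge q(z-\alpha)$ for $z>\alpha$, and so
$$g_A(u,v)\ge\int_0^{1-2\alpha}q>0.$$
There are at most $n^2/4$ pairs $(u,v)$, so some $A$ identifies $S$. Now apply Lemma 2. ∎

### 4.2 Kemeny Communities Under Perturbations

Following [5], a profile $\Pi'$ is a *$\delta$-perturbation* of $\Pi$ with respect to $S$ if each $v\in V$ has its rank changed by at most $\delta|S|$ members of $S$. A community is *stable under $\delta$-perturbations* if it is a community in every such profile. We use only the special case in which at most $\delta|S|$ members replace their rankings.

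Bhattacharyya and Dey [4] showed, for scoring rules, maximin, Copeland and several other rules, that a winner who survives such replacements can be predicted from a small sample. The next proof applies this approach to top sets of Kemeny rankings.

**Theorem 5.** For every Kemeny function and $0<\delta<1$, at most $n^{O(\log n/\delta^2)}$ communities are stable under $\delta$-perturbations.

*Proof.* Let $L=\lceil200\ln n/\delta^2\rceil$. For each $A\in V^L$, fix a Kemeny ranking $\sigma_A$ for the rankings in $A$, counted with multiplicity. Let $g_A(x,w)$ be $1$ if $x$ precedes $w$ in $\sigma_A$, and extend it antisymmetrically. There are at most $n^L$ sets of size less than $L$. By Lemma 2, it suffices to identify each stable community $S$ of size $k\ge L$.

Put $d=\lfloor\delta k\rfloor$, so that $d\ge\delta k/2\ge100\ln n$. By Hoeffding's inequality and a union bound, there are a sequence $A\in S^L$ and a set $A'\subseteq S$ of size $d$ such that, on all pairs,
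$$|m_A-m_S|<\delta/4,\qquad|m_{A'}-m_S|<1/4.$$

Let all members of $A'$ replace their rankings by $\sigma_A$. The new margins $m'_S$ satisfy
$$k\,m'_S=(k-d)\,m_A+d\,g_A+e,\qquad e=k(m_S-m_A)-d(m_{A'}-m_A).$$
On every pair, $|e|<k\delta/4+d/2\le d$.

The ranking $\sigma_A$ maximizes the score for the margins $(k-d)m_A$. It is the unique maximizer for $d\,g_A+e$, since this function agrees in sign with $\sigma_A$ on every pair. So $\sigma_A$ is the unique Kemeny ranking for $S$ in the perturbed profile. By stability, $S$ is a prefix of $\sigma_A$, which means that $A$ identifies $S$. ∎

## 5 Remarks

#### The critical point and the exponent

Theorem 1 covers every $\delta\in(0,1)$, but Theorem 2 leaves out $\delta=1/2$. Our construction needs $\varepsilon>0$ in several places. The most rigid is (4). As $h_j$ passes through $1/2$, the product $h_{j+1}(1-h_j)$ reaches $1/4$, and it must stay below $(1-\delta)/2$. We do not know how many $1/2$-strong Kemeny communities a network can have.

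The constant $c$ given by our proof is small, and we have not optimized it. We do not know whether Kemeny's rule attains $2^{\Omega(n)}$ for some fixed $\delta>0$.

#### Other rules and axioms

Computing a Kemeny ranking is NP-hard, and our proof uses the rule to solve a system of constraints. Decoding our code from erasures is easy, however. It remains open whether a standard polynomial-time rule, such as Copeland's rule or ranked pairs, can have more than quasi-polynomially many strong communities.

Finally, our results concern fixed points and their stability. We do not claim that the communities constructed here satisfy the Group Stability axiom of [5].
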